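\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\ed}{\eta_{\rm d}}
\newcommand{\ALG}{\mathrm{ALG}}

\title{Matrix-Valued Optimism Telescopes to Augmentation:\\
A Short Proof of Additivity for Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A primal--dual method for equality constraints can be damped by a penalty
matrix in the primal step or by an optimistic matrix in the dual step. Zhao
proved that, under matched initialization, the primal iterates depend on
these two matrices only through their sum. That proof follows two algorithms
through a coupled induction. We give a shorter proof by eliminating the dual
variable. The dual updates telescope, leaving a recursion for the primal
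iterates in which the two matrices already appear as a sum. This gives the
full theorem, including the relation between the dual iterates, without the
symmetry hypothesis. The same summation covers time-varying matrices and
both of Zhao's noise models.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A standard way to minimize $f(x)$ subject to $h(x)=0$ is to alternate descent
in $x$ with ascent in a Lagrange multiplier. The iterates often oscillate.
One remedy is to penalize the residual $h(x)$, as in the augmented Lagrangian
method \cite{hestenes,powell}. Another is to add the latest change in the
residual to the multiplier, as in optimistic or proportional--integral (PI)
updates \cite{popov,stooke,sohrabi}.

Ramirez and Lacoste-Julien \cite{ramirez} showed that these remedies give the
same primal iterates when their scalar coefficients agree and their
initializations are matched. Zhao \cite[Theorem~1 and Corollary~1]{zhao}
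extended the result to matrices and to hybrids of the two methods. Zhao's
proof introduces a shifted multiplier and carries three identities between
two runs from each iteration to the next. Can the result instead be read off
from a single run?

It can, because the dual recursion can be solved in terms of the residuals.
Substituting the solution into the primal step removes the multiplier, and
with it the distinction between the two remedies. The summation is classical:
it converts a PI controller from velocity form to position form
\cite{astrom}, and it appears for multiplier updates with scalar gains in
\cite{sohrabi}. Our contribution is to use it in place of the inductions in
\cite{zhao}. No cited result is needed in any proof below.
Appendix~\ref{app:related} gives further credits.

\paragraph{Contributions.}
\begin{itemize}
\item We prove Zhao's equivalence theorem and its additivity corollary with
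one summation and one substitution (Section~\ref{sec:main}).
\item We show that the same argument handles matrices and step sizes that
change at every iteration (Section~\ref{sec:varying}), as well as the two
noise theorems that \cite{zhao} proves separately
(Appendix~\ref{app:noise}).
\end{itemize}

\paragraph{Notation.}
The maps $f:\R^d\to\R$ and $h:\R^d\to\R^m$ are differentiable, $J_h$ is the
Jacobian of $h$, and $\eta_x,\ed>0$ are step sizes. Along a run, $h_t=h(x_t)$
and $B_t=J_h(x_t)$. An empty sum is zero.

\section{Each Correction Acts for Exactly One Step}
\label{sec:motivation}

To see why the two remedies should agree, follow one residual $h_s$ with
$s\ge0$. Augmentation with a matrix $C$ adds $Ch_s$ to the multiplier used in
primal step $s$, and does not store it. Optimism with a matrix $\Omega$ does
store $\Omega h_s$, but takes it out again at the next dual update:
\[
  \underbrace{\Omega h_s-\Omega h_{s-1}}_{\text{step }s}
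  \;+\;
  \underbrace{\Omega h_{s+1}-\Omega h_s}_{\text{step }s+1}.
\]
Thus $Ch_s$ and $\Omega h_s$ are both present in the multiplier at step $s$
and both absent afterward. The next section states this as a formula.

\section{Equivalence and Additivity by Dual Elimination}
\label{sec:main}

\paragraph{Hybrid update.}
For $C,\Omega\in\R^{m\times m}$, the method $\ALG(C,\Omega)$ of \cite{zhao}
starts from $x_{-1},x_0\in\R^d$ and $\mu_0\in\R^m$ and computes, for $t\ge0$,
\begin{equation}
\begin{aligned}
  \mu_{t+1}&=\mu_t+\ed h_t+\Omega(h_t-h_{t-1}),\\
  x_{t+1}&=x_t-\eta_x\bigl[\nabla f(x_t)+B_t^\top(\mu_{t+1}+Ch_t)\bigr].
\end{aligned}
\tag{HYB}
\end{equation}

\paragraph{Pure updates.}
Setting $\Omega=0$ gives pure augmentation, and setting $C=0$ gives pure
optimism.

\medskip
The following is \cite[Theorem~1]{zhao} with the hypothesis $C=C^\top$
removed. Symmetry serves to interpret $B_t^\top Ch_t$ as the gradient of
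$\frac12h^\top Ch$; neither Zhao's proof nor ours uses it.

\begin{theorem}[Zhao's equivalence theorem]
\label{thm:main}
Let $C,\Omega\in\R^{m\times m}$ be arbitrary. Let $(x_t^H,\mu_t^H)$ be a run
of $\ALG(C,\Omega)$ and $(x_t^P,\nu_t^P)$ a run of $\ALG(0,C+\Omega)$.
Suppose that they share $x_{-1}$ and $x_0$, and that
$\nu_0^P=\mu_0^H+Ch(x_{-1})$. Then
\[
  x_t^P=x_t^H
  \quad\text{and}\quad
  \nu_t^P=\mu_t^H+Ch(x_{t-1}^H)
  \qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{proof}
In any run of (HYB), the dual updates sum to
\begin{equation}
\label{eq:dual}
  \mu_t=b+\ed\sum_{s=0}^{t-1}h_s+\Omega h_{t-1},
  \qquad\text{where } b:=\mu_0-\Omega h_{-1}.
\end{equation}
The primal update is therefore
\begin{equation}
\label{eq:primal}
  x_{t+1}=x_t-\eta_x\Bigl[\nabla f(x_t)
  +B_t^\top\Bigl(b+\ed\sum_{s=0}^{t}h_s+(C+\Omega)h_t\Bigr)\Bigr].
\end{equation}
This recursion determines all of $x_1,x_2,\dots$ from $x_0$, $C+\Omega$ and
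$b$. The two runs share these three data, the last because
$\nu_0^P-(C+\Omega)h_{-1}=\mu_0^H-\Omega h_{-1}$. Hence their primal iterates
agree, and subtracting their two instances of \eqref{eq:dual} gives
$\nu_t^P-\mu_t^H=Ch_{t-1}$.
\end{proof}

Recursion \eqref{eq:primal} also compares any two splittings of a matrix
directly.

\begin{corollary}[Additivity]
\label{cor:add}
Suppose $C_1+\Omega_1=C_2+\Omega_2=M$. Runs of $\ALG(C_1,\Omega_1)$ and
$\ALG(C_2,\Omega_2)$ have the same primal iterates if they share $x_{-1}$,
$x_0$ and the effective initial multiplier
$\nu_0=\mu_0^{(1)}+C_1h_{-1}=\mu_0^{(2)}+C_2h_{-1}$.
\end{corollary}

\begin{proof}
Both runs obey \eqref{eq:primal} with total matrix $M$ and
$b=\nu_0-Mh_{-1}$.
\end{proof}

\paragraph{Comparison.}
Zhao's proof is already elementary, so the saving is in length and structure.
It needs the dual relation in advance, places it in a three-part induction
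hypothesis, and verifies the step through seven equalities involving both
runs. Additivity then takes two applications of the theorem. Here the
calculation concerns one run, and the only condition checked between the runs
is at time zero. Induction remains only in two routine facts: differences
telescope, and an explicit recursion determines its sequence. The dual
relation comes out at the end. Even the required initialization need not be
known beforehand, since it is the equation saying that the two values of $b$
agree.

\paragraph{Implication.}
For a given problem, starting point and step sizes, the primal trajectory
depends on $(C,\Omega,\mu_0,x_{-1})$ only through $M=C+\Omega$ and $b$. In
general no further reduction is possible. For $d=m$, $f=0$ and $h(x)=x$,
equation \eqref{eq:primal} gives $x_1=x_0-\eta_x(b+\ed x_0+Mx_0)$, and this
affine function of $x_0$ determines both $M$ and $b$.

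\section{Time-Varying Hybrid Correction}
\label{sec:varying}

The closed-form design in \cite[Algorithm~1]{zhao} chooses new matrices and
step sizes at each iteration. Its updates are
\begin{equation}
\begin{aligned}
  \mu_{t+1}&=\mu_t+\eta_{{\rm d},t}h_t+\Omega_th_t-\Omega_{t-1}h_{t-1},\\
  x_{t+1}&=x_t-\eta_{x,t}\bigl[\nabla f(x_t)
           +B_t^\top(\mu_{t+1}+C_th_t)\bigr].
\end{aligned}
\tag{VAR}
\end{equation}
The trajectory claim for that design \cite[Theorem~2]{zhao} is deduced there
from the additivity corollary, which is stated for constant matrices.
Summation treats varying matrices directly.

\begin{theorem}[Additivity with varying parameters]
\label{thm:varying}
The primal iterates of (VAR) are determined by $x_0$, the vector
$b=\mu_0-\Omega_{-1}h_{-1}$, the step sizes, and the sums $M_t=C_t+\Omega_t$
for $t\ge0$.
\end{theorem}

\begin{proof}
Summing the dual updates gives
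\[
  \mu_{t+1}+C_th_t=b+\sum_{s=0}^{t}\eta_{{\rm d},s}h_s+M_th_t .
\]
The primal update becomes a recursion in $x$ involving only the listed data.
\end{proof}

In particular, the primal iterates of any hybrid run are reproduced by the
pure augmented run that starts from $x_0$ with multiplier $b$ and uses the
same $M_t$ and step sizes. The theorem concerns the values actually used. A
rule that computes $M_t$ from the stored multiplier, or the step sizes from
the splitting, may select different values in the two runs.

\section{Conclusion}
\label{sec:conclusion}

Once the multiplier is eliminated, augmented, optimistic and hybrid
correction are all the single recursion \eqref{eq:primal}. Equivalence,
additivity and the matching initialization can be read from it. The argument
relies on the dual update being an unprojected sum. Like Zhao's theorem, it
does not cover the projected updates used for inequality constraints, and it
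makes no claim about convergence.

\appendix

\section{Additional Related Work}
\label{app:related}

\paragraph{PI control and optimistic updates.}
Equation \eqref{eq:dual} is the position form of a PI controller with
integral gain $\ed$ and proportional gain $\Omega$ \cite{astrom}. Sohrabi et
al.\ \cite[Algorithm~1 and Lemma~2]{sohrabi} give both the summed and the
recursive form for multiplier updates with scalar gains. Optimistic
follow-the-regularized-leader likewise uses a running sum plus a one-step
hint \cite{rakhlin}. We claim no novelty for this identity or for the idea of
unrolling a multiplier update.

\paragraph{Continuous-time dynamics.}
Stooke et al.\ \cite{stooke} observed that proportional feedback and a
quadratic penalty have similar damping effects. Centorrino et al.\
\cite[Theorem~4.1]{centorrino} take the controller's integral state as a
coordinate and obtain an augmented Lagrangian flow; see also \cite{sppid}.
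Their calculation is a continuous-time counterpart, with scalar gains, of the
passage from \eqref{eq:dual} to \eqref{eq:primal}. The results here concern
the exact discrete iterates of hybrids with matrix gains.

\paragraph{Discrete augmented--optimistic equivalence.}
The scalar equivalence is \cite[Theorem~1]{ramirez}, whose authors identify
equality of the effective multipliers as the key to their proof. Their
initialization can also be read from \eqref{eq:primal}. Their primal-first
augmented method has $b=\mu_0-\ed h_0$, and their optimistic method, with
$\Omega=cI$ and $h_{-1}=h_0$, has $b=\nu_0-ch_0$. Equating the two gives their
condition $\nu_0=\mu_0+(c-\ed)h_0$. The matrix theorem, the additivity
principle and the noise models below are due to Zhao \cite{zhao}. The
inductions in that paper are the only earlier proofs of these statements
known to us.

\section{Additivity under Noise}
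\label{app:noise}

Appendix~C of \cite{zhao} contains three more inductions. One proves the main
theorem again, and the other two treat noisy oracles. Both noisy results
follow from the summation in Section~\ref{sec:main}.

Fix a realization of the noise, so that the oracles at time $t$ are fixed
maps $G_t:\R^d\to\R^d$ and $Y_t,Z_t:\R^d\to\R^m$. Write $y_t=Y_t(x_t)$ for
$t\ge-1$ and $z_t=Z_t(x_t)$ for $t\ge0$, and consider
\begin{equation}
\begin{aligned}
  \mu_{t+1}&=\mu_t+\ed y_t+\Omega(y_t-y_{t-1}),\\
  x_{t+1}&=x_t-\eta_x\bigl[G_t(x_t)+B_t^\top(\mu_{t+1}+Cz_t)\bigr].
\end{aligned}
\tag{NOISY}
\end{equation}

\begin{theorem}[Additivity with noisy oracles]
\label{thm:noise}
Consider two runs of (NOISY), with matrices $(C_i,\Omega_i)$ satisfying
$\Omega_iY_t=\Omega_iZ_t$ for $i=1,2$ and $t\ge0$. Suppose that they share
the oracles, the step sizes, $x_{-1}$, $x_0$, the sum $M=C_i+\Omega_i$, and
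the vector $b=\mu_0^{(i)}-\Omega_iy_{-1}$. Then, for all $t\ge0$,
\[
  x_t^{(1)}=x_t^{(2)},
  \qquad
  \mu_t^{(1)}-\mu_t^{(2)}=(\Omega_1-\Omega_2)y_{t-1}.
\]
\end{theorem}

\begin{proof}
In either run, summation gives
$\mu_t=b+\ed\sum_{s=0}^{t-1}y_s+\Omega y_{t-1}$. Since
$\Omega y_t=\Omega z_t$,
\[
  \mu_{t+1}+Cz_t=b+\ed\sum_{s=0}^{t}y_s+Mz_t .
\]
The two runs therefore obey the same primal recursion from the same starting
point. Subtracting their formulas for $\mu_t$ gives the dual relation.
\end{proof}

\paragraph{Shared oracle noise.}
Take $Z_t=Y_t$ and compare the pairs $(0,C+\Omega)$ and $(C,\Omega)$, with
multipliers $\nu_t$ and $\mu_t$. The values of $b$ agree when
$\nu_0=\mu_0+Cy_{-1}$. The primal iterates then coincide and
$\nu_t=\mu_t+Cy_{t-1}$. This is \cite[Theorem~5]{zhao}.

\paragraph{Partial residual-memory noise.}
Take $G_t=\nabla f$, $Z_t=h$ and $Y_t=h+\varepsilon_t$, where
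$\Omega\varepsilon_t=0$ for $t\ge-1$. Compare the pairs $(C,\Omega)$ and
$(C+\Omega,0)$, with multipliers $\mu_t$ and $\lambda_t$. The values of $b$
agree when $\mu_0=\lambda_0+\Omega h_{-1}$. The primal iterates then coincide
and $\mu_t=\lambda_t+\Omega h_{t-1}$. This is \cite[Theorem~3]{zhao}.

\end{document}
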